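\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Elementary Derivation of the Open-Loop Nash Equilibrium of a Dynamic Opinion Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Niazi, \"Ozg\"uler and Y{\i}ld{\i}z introduced a finite-horizon quadratic game in which each member of a directed network steers a scalar opinion, trading disagreement against stubbornness and effort. We give a short proof that, for constant nonnegative weights, the game has exactly one open-loop Nash equilibrium, and we recover their formula for it. Expanding the cost turns the equilibrium condition into a linear boundary value problem. One application of the Cauchy--Schwarz inequality, at the agent whose trajectory has the largest $L^2$ norm, shows that this problem is uniquely solvable. The proof uses no Pontryagin principle, Laplace transform or eigenvalue, and it needs no diagonalizability assumption. The trajectories for the uniform complete network and the single-leader network then follow by substitution.
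\end{abstract}

\section{Introduction}

When do people who each pursue their own ends come to agree, and how far can stubbornness keep them apart? Models that address these questions range from repeated averaging \cite{degroot} to static games in which an agent balances its own view against those of its neighbors \cite{bindel}, \cite{ghaderi}. Niazi, \"Ozg\"uler and Y{\i}ld{\i}z \cite{noy} let every agent choose a whole opinion trajectory. Their Proposition~1 gives existence, uniqueness and a formula for the Nash equilibrium when a Laplacian-like matrix $W$ is diagonalizable. Their Theorems~1 and~2 make the formula explicit for two networks.

We reprove all three results, keeping the setting of \cite{noy}: scalar opinions, constant nonnegative weights, a finite horizon and open-loop strategies. The argument rests on one observation. Pair each agent's equation with that agent's trajectory. The sum of the resulting identities has no useful sign on a general directed network, but the identity of the agent with the \emph{largest} trajectory does, and that one identity suffices.

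The proof in \cite{noy} invokes two general theorems on differential games from \cite{basar}, inverts the Laplace transform of a $2n$-dimensional state--costate system, and diagonalizes $W$ for each network. It needs the matrix $\cosh(T\sqrt W)$ to be nonsingular, which it asserts from the spectral form. Niazi and \"Ozg\"uler \cite{no} extend the game to several issues and likewise tie existence to the nonsingularity of a matrix function. (Only part of \cite{no} was available to us, and our comparison is limited to that criterion.) Jond and Y{\i}ld{\i}z \cite{jond} treat a related game with terminal costs by Pontryagin's principle and a spectral argument. For the present game, the spectral route can be completed by combining the spectral mapping theorem, the location of the complex zeros of $\cosh$, and Gershgorin's theorem. That would also remove diagonalizability, so we claim no priority for the added generality. Our contribution is a derivation that needs none of these tools.

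Its ingredients have clear precedents. Lemma~1 is the classical first-variation argument. Selecting a largest component is the standard proof that strictly diagonally dominant matrices are nonsingular \cite{taussky}. In static games the same idea appears as the block P-function property \cite{scutari}, \cite{parise}. Reducing existence to a homogeneous boundary value problem is the usual shooting method, which Plank and Zhang \cite{plank} use for a related stochastic game.

Section~II states the general result and Section~III the two special cases. Section~IV gives two examples and treats the restriction of opinions to $[0,1]$. Section~V concludes, and the Appendix contains all proofs.

\section{The Opinion Game and Its Equilibrium}

Let $N=\{1,\dots,n\}$ and $0<T<\infty$. Agent $i$ has an initial opinion $x_0^i\in[0,1]$ and a stubbornness $k_i\ge0$. It gives weight $w_{ij}\ge0$ to agent $j$, where $w_{ii}=0$ and $w_{ij}=0$ for non-neighbors. We write
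\[
\ip{f}{g}=\int_0^T f(t)g(t)\,dt,\qquad \|f\|^2=\ip{f}{f}.
\]
Agent $i$ chooses a control $u^i\in L^2[0,T]$, holds the opinion $x^i(t)=x_0^i+\int_0^t u^i(s)\,ds$, and pays
\begin{equation}\label{cost}
L^i=\tfrac12\sum_j w_{ij}\|x^i-x^j\|^2+\tfrac12k_i\|x^i-x_0^i\|^2+\tfrac12\|u^i\|^2 .
\end{equation}
A profile of controls is an open-loop \emph{Nash equilibrium} if no agent can lower its cost by changing only its own control. Controls that agree almost everywhere are identified. All proofs remain valid if only continuously differentiable controls are allowed, as in Lemma~1 of \cite{noy}.

Put $\x=[x^1\dots x^n]'$ and $K=\mathrm{diag}[k_1,\dots,k_n]$, and define the matrix $W$ by
\begin{equation}\label{W}
(W\y)^i=k_iy^i+\sum_j w_{ij}(y^i-y^j).
\end{equation}
Its diagonal entries are $q_i=k_i+\sum_jw_{ij}\ge 0$.

\medskip
\noindent\textbf{Lemma 1.} \emph{A profile is a Nash equilibrium if and only if its opinion trajectory is twice continuously differentiable and satisfies}
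\begin{equation}\label{bvp}
\ddot\x=W\x-K\x_0,\qquad \x(0)=\x_0,\qquad \dot\x(T)=0 .
\end{equation}

The next lemma is the heart of the proof.

\medskip
\noindent\textbf{Lemma 2.} \emph{Let $y^1,\dots,y^n\in L^2[0,T]$, and choose $i$ with $\|y^i\|$ largest. Then}
\begin{equation}\label{key}
\ip{(W\y)^i}{y^i}\ge0 .
\end{equation}
\emph{Consequently, the only solution of $\ddot\y=W\y$ with $\y(0)=0$ and $\dot\y(T)=0$ is $\y=0$.}

\medskip
To write down the equilibrium, let
\[
C(t)=\sum_{m\ge0}\frac{t^{2m}W^m}{(2m)!},\quad S(t)=\int_0^tC,\quad R(t)=\int_0^tS .
\]
The series converges for every $W$ and $t$. All three matrices commute with $W$, and termwise calculation gives
\begin{equation}\label{ids}
\dot C=WS,\qquad C=I+WR .
\end{equation}

\noindent\textbf{Proposition 1.} \emph{For all $w_{ij}\ge0$, $k_i\ge0$ and $0<T<\infty$, the matrix $C(T)$ is invertible and the game has exactly one Nash equilibrium. Its opinion trajectory is}
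\begin{multline}\label{sol}
\x(t)=\big[C(t)-R(t)K\\-S(t)C(T)^{-1}S(T)(W-K)\big]\x_0 .
\end{multline}

\noindent\emph{Remark 1.} This contains Proposition~1 of \cite{noy}. If $W=V\,\mathrm{diag}[\lambda_1,\dots,\lambda_n]\,V^{-1}$, then $V^{-1}CV$, $V^{-1}SV$ and $V^{-1}RV$ are diagonal, with respective entries
\[
\cosh(\sqrt{\lambda_j}\,t),\quad \frac{\sinh(\sqrt{\lambda_j}\,t)}{\sqrt{\lambda_j}},\quad \frac{\cosh(\sqrt{\lambda_j}\,t)-1}{\lambda_j}.
\]
These are read as $1$, $t$ and $t^2/2$ when $\lambda_j=0$. The blocks defined in \cite{noy} are therefore
\begin{align*}
\zeta_{11}&=C-RK, & \zeta_{12}&=-S,\\
\zeta_{21}&=-S(W-K), & \zeta_{22}&=C,
\end{align*}
and (\ref{sol}) is exactly the formula given there,
\[
\x(t)=[\zeta_{11}(t)-\zeta_{12}(t)\zeta_{22}^{-1}(T)\zeta_{21}(T)]\x_0 .
\]

\section{Two Networks with Closed-Form Equilibria}

By Lemma~1 and Proposition~1, any solution of (\ref{bvp}) is the unique equilibrium, so it is enough to exhibit one. A single scalar function serves both networks. For $\lambda>0$ and $0\le k\le\lambda$, let
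\begin{equation}\label{gamma}
\gamma_{k,\lambda}(t)=\frac{k}{\lambda}+\frac{\lambda-k}{\lambda}\,
\frac{\cosh(\sqrt\lambda\,(T-t))}{\cosh(\sqrt\lambda\,T)} .
\end{equation}
This function is positive, $\gamma_{k,\lambda}(T)\to k/\lambda$ as $T\to\infty$, and
\begin{equation}\label{gode}
\ddot\gamma=\lambda\gamma-k,\qquad\gamma(0)=1,\qquad\dot\gamma(T)=0 .
\end{equation}
A \emph{full consensus} means that all opinions coincide.

\subsection{The complete network}

\noindent\textbf{Theorem 1.} \emph{Let $k_i=k$ for all $i$ and $w_{ij}=w$ for all $i\ne j$, with $\lambda=k+nw>0$. Put $\bar x=\frac1n\sum_jx_0^j$ and $\gamma=\gamma_{k,\lambda}$. The unique Nash equilibrium has the trajectory}
\begin{equation}\label{complete}
x^i(t)=\bar x+\gamma(t)(x_0^i-\bar x),\qquad i\in N,
\end{equation}
\emph{and the following hold.}

\emph{(i) Unless the initial opinions are all equal, there is no full consensus at any $t\in[0,T]$. In every case,}
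\[
\lim_{T\to\infty}x^i(T)=\bar x+\frac k\lambda(x_0^i-\bar x).
\]

\emph{(ii) If the initial opinions are not all equal, these limits form a full consensus if and only if $k=0$. Their common value is then $\bar x$.}

\emph{(iii) For all $i,j\in N$ and $t\in[0,T]$,}
\[
|x^i(t)-x^j(t)|=\gamma(t)\,|x_0^i-x_0^j| .
\]

\subsection{The network with one leader}

\noindent\textbf{Theorem 2.} \emph{Let $w_{ij}=0$ whenever $j\ne1$, and let $\lambda_i=k_i+w_{i1}>0$ for $i\ne1$. The unique Nash equilibrium has $x^1(t)=x_0^1$ and, for $i\ne1$,}
\begin{equation}\label{leader}
x^i(t)=\frac{k_ix_0^i+w_{i1}x_0^1}{\lambda_i}+\xi_i(t)(x_0^i-x_0^1),
\end{equation}
\emph{where}
\[
\xi_i(t)=\frac{w_{i1}}{\lambda_i}\,\frac{\cosh(\sqrt{\lambda_i}\,(T-t))}{\cosh(\sqrt{\lambda_i}\,T)} .
\]
\emph{For each $i\ne1$ the following hold.}

\emph{(i) $x^i(T)\to(k_ix_0^i+w_{i1}x_0^1)/\lambda_i$ as $T\to\infty$.}

\emph{(ii) If $x_0^i\ne x_0^1$, this limit is the leader's opinion if and only if $k_i=0$.}

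\emph{(iii) For all $t\in[0,T]$,}
\[
|x^i(t)-x^1(t)|=\Big(\frac{k_i}{\lambda_i}+\xi_i(t)\Big)|x_0^i-x_0^1| .
\]

\noindent\emph{Remark 2.} These are Theorems~1 and~2 of \cite{noy} with their tacit conditions written out. The formulas divide by $\lambda$ or $\lambda_i$. If that number is zero, the agents concerned pay only for effort and never move. The provisos on initial opinions are necessary, because (\ref{complete}) and (\ref{leader}) show that initial agreement persists whatever the stubbornness. Finally, the consensus in Theorem~1(ii) has to be understood in the limit $T\to\infty$, since part (i) excludes it for finite $T$.

\section{Examples and the Range of Opinions}

Take $n=2$, $w_{12}=0$ and $w_{21}=1$. If $k_1=k_2=0$, the constant vector $\y=[2\;\,1]'$ gives $\y'W\y=-1$. Thus the sum of the left sides of (\ref{key}) over all agents can be negative, which is why Lemma~2 selects one agent.

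If instead $k_1=1$ and $k_2=0$, then
\[
W=\begin{bmatrix}1&0\\-1&1\end{bmatrix}.
\]
This is a single-leader network whose matrix is not diagonalizable. The eigenvector computation in \cite{noy} divides by $q_2-q_1=0$ here. Theorem~2 still applies and gives
\[
x^2(t)=x_0^1+\frac{\cosh(T-t)}{\cosh T}(x_0^2-x_0^1).
\]

In \cite{noy}, opinions are described as lying in $[0,1]$, but the optimization is carried out without that constraint, as it is above. The next result shows that the two readings agree. It is not used in the proofs of the preceding results.

\medskip
\noindent\textbf{Proposition 2.} \emph{Under the assumptions of Proposition~1, the trajectory (\ref{sol}) satisfies}
\[
\min_jx_0^j\le x^i(t)\le\max_jx_0^j
\]
\emph{for all $i$ and $t$. It is also the unique Nash equilibrium of the game in which every agent must keep its opinion in $[0,1]$.}

\section{Conclusion}

With constant nonnegative weights, the scalar opinion game has a unique open-loop equilibrium on every finite directed network and every finite horizon. The reason is that the agent with the largest trajectory cannot be pulled further outward, on average over time, by its neighbors. Inequality (\ref{key}) expresses this, and it also confines the opinions to their initial range. The argument uses the sign and the scalar nature of the weights, and we make no claim about antagonistic or matrix-valued weights.

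\section*{Appendix}

\subsection*{A1. Proof of Proposition 1}

\emph{Proof of Lemma 1.} Given any profile, put
\[
\mathbf f=W\x-K\x_0,\qquad \mathbf p(t)=\int_t^T\mathbf f(s)\,ds,
\]
so that
\begin{equation}\label{f}
f^i=\sum_jw_{ij}(x^i-x^j)+k_i(x^i-x_0^i).
\end{equation}
Suppose agent $i$ adds $v$ to its control. Its opinion changes by $h(t)=\int_0^tv$, and the other opinions stay as they are. Expanding the squares in (\ref{cost}), its cost changes by
\begin{equation}\label{change}
\ip{u^i}{v}+\ip{f^i}{h}+\tfrac12\|v\|^2+\tfrac12q_i\|h\|^2 .
\end{equation}
Since $h(0)=p^i(T)=0$, integration by parts shows that the first two terms add up to $\ip{u^i+p^i}{v}$.

If $u^i+p^i=0$, then (\ref{change}) is nonnegative for every $v$. Otherwise $v=-\epsilon(u^i+p^i)$ makes it negative for small $\epsilon>0$. Hence the profile is an equilibrium exactly when $\dot\x=-\mathbf p$. As $\mathbf f$ is continuous, this says that $\x$ is twice continuously differentiable with $\ddot\x=\mathbf f$ and $\dot\x(T)=0$. \hfill$\Box$

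\medskip
\emph{Proof of Lemma 2.} By Cauchy--Schwarz and the choice of $i$, we have $\ip{y^j}{y^i}\le\|y^i\|^2$ for every $j$. Thus
\[
\ip{(W\y)^i}{y^i}=k_i\|y^i\|^2+\sum_jw_{ij}\big(\|y^i\|^2-\ip{y^j}{y^i}\big)\ge0 .
\]
If $\ddot\y=W\y$ and $\y(0)=\dot\y(T)=0$, the left side equals $\ip{\ddot y^i}{y^i}=-\|\dot y^i\|^2$. So $y^i$ is constant, and hence zero. Its norm was the largest, so $\y=0$. \hfill$\Box$

\medskip
\emph{Proof of the proposition.} Suppose $C(T)\mathbf a=0$. Then $\y(t)=S(t)\mathbf a$ satisfies $\ddot\y=W\y$ and $\y(0)=\dot\y(T)=0$. Lemma~2 gives $\y=0$, so $\mathbf a=\dot\y(0)=0$. Thus $C(T)$ is invertible.

By (\ref{ids}), the unique solution of the linear initial value problem $\ddot\x=W\x-K\x_0$, $\x(0)=\x_0$, $\dot\x(0)=\mathbf a$ is
\[
\x(t)=[C(t)-R(t)K]\x_0+S(t)\mathbf a .
\]
Its terminal velocity is $S(T)(W-K)\x_0+C(T)\mathbf a$. This vanishes for exactly one $\mathbf a$, and that value gives (\ref{sol}). So (\ref{bvp}) has exactly one solution, and Lemma~1 completes the proof. \hfill$\Box$

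\subsection*{A2. Proof of Theorem 1}

Define $\x$ by (\ref{complete}) and put $d_i=x_0^i-\bar x$. Since $\sum_jd_j=0$, equations (\ref{f}) and (\ref{gode}) give
\[
f^i=nw\gamma d_i+k(\gamma-1)d_i=(\lambda\gamma-k)d_i=\ddot x^i .
\]
The boundary conditions in (\ref{bvp}) also follow from (\ref{gode}), so $\x$ is the equilibrium. Subtracting two rows of (\ref{complete}) gives (iii). Parts (i) and (ii) follow from $\gamma>0$ and $\gamma(T)\to k/\lambda$. \hfill$\Box$

\subsection*{A3. Proof of Theorem 2}

For $i\ne1$ put $d_i=x_0^i-x_0^1$ and $\gamma_i=\gamma_{k_i,\lambda_i}=k_i/\lambda_i+\xi_i$. The proposed trajectory is $x^1=x_0^1$ and $x^i=x_0^1+\gamma_id_i$. Then $f^1=0=\ddot x^1$, and for $i\ne1$,
\[
f^i=w_{i1}\gamma_id_i+k_i(\gamma_i-1)d_i=(\lambda_i\gamma_i-k_i)d_i=\ddot x^i .
\]
The boundary conditions follow from (\ref{gode}), so $\x$ is the equilibrium. Parts (i)--(iii) follow from $x^i-x^1=\gamma_id_i$, $\gamma_i>0$ and $\gamma_i(T)\to k_i/\lambda_i$. \hfill$\Box$

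\subsection*{A4. Proof of Proposition 2}

We combine (\ref{key}) with the standard truncation argument for weak maximum principles \cite{ks}. Let $\x$ solve (\ref{bvp}), let $c=\max_jx_0^j$, and put $y^j=\max\{x^j-c,0\}$. Each $y^j$ is Lipschitz, vanishes at $0$, and satisfies $\dot x^j\dot y^j=(\dot y^j)^2$ almost everywhere.

Choose $i$ with $\|y^i\|$ largest. Wherever $y^i>0$, we have $x^i-x^j\ge y^i-y^j$ and $x^i-x_0^i\ge y^i$. There, (\ref{f}) gives $\ddot x^i\ge(W\y)^i$. Hence
\[
-\|\dot y^i\|^2=\ip{\ddot x^i}{y^i}\ge\ip{(W\y)^i}{y^i}\ge0 .
\]
So $y^i=0$, and therefore $\y=0$. This is the upper bound. The same argument applied to $-\x$ gives the lower bound. In particular, $\x$ is feasible in the constrained game. It is an equilibrium there because the constraint only removes deviations.

Now let $\mathbf z$ be any equilibrium of the constrained game. Put $\y=\mathbf z-\x$ and again choose $i$ with $\|y^i\|$ largest. For $0<\epsilon\le1$, the deviation $z^i-\epsilon y^i$ stays in $[0,1]$. Applying (\ref{change}) at $\mathbf z$, dividing by $\epsilon$ and letting $\epsilon\to0$ gives
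\[
\ip{\dot z^i}{\dot y^i}+\ip{(W\mathbf z-K\x_0)^i}{y^i}\le0 .
\]
With $\x$ in place of $\mathbf z$, the left side is zero by (\ref{bvp}) and integration by parts. Subtracting, we obtain
\[
\|\dot y^i\|^2+\ip{(W\y)^i}{y^i}\le0 .
\]
By (\ref{key}) and $y^i(0)=0$, it follows that $y^i=0$. Hence $\mathbf z=\x$. \hfill$\Box$

\end{document}
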